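# The Complexity of Partial Proximal Minimization with Random Partitions for Convex Programs with Few Linking Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the parallel partial proximal minimization algorithm of Bertsekas and Tseng when, at every iteration, each of $n$ blocks of variables is left out of the proximal term independently with probability $1/p$. We assume that the blocks interact through $d$ scalar linking variables, and that the iterates stay within distance $D$ of a minimizer in every block. No smoothness or growth condition is used. Let $c$ be the proximal parameter, let $e_0$ be the initial error, and put $\kappa=D^2/(c\varepsilon)$. We show that the expected error is at most $\varepsilon\le e_0$ after $O(p(d\kappa+\log(e_0/\varepsilon)))$ iterations, whereas the ordinary proximal algorithm can need order $n\kappa$. For fixed $d$ and all $\kappa\ge1$, we determine to within a constant factor the worst-case number of iterations that reduce the error from $2\varepsilon$ to $\varepsilon$. It is a piecewise power of $\kappa$ whose first piece is $p\,\kappa^{1-1/(2^{d+1}-1)}$. We apply the results to multiplier methods that distribute the constraints at random among $p$ processors.

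## 1. INTRODUCTION

Let $f$ be a closed proper convex function of $x=(x_1,\dots,x_n)$, where each block $x_i$ lies in a Euclidean space, and let $c>0$. The parallel partial proximal minimization (PPM) algorithm of Bertsekas and Tseng [BeT94] computes, for subsets $I$ of $\{1,\dots,n\}$, vectors

$$\tilde x_I^k\in\arg\min_y\Big\{f(y)+\frac1{2c}\sum_{i\in I}\|y_i-x_i^k\|^2\Big\},\tag{1}$$

and combines them according to

$$x^{k+1}=\sum_I\alpha_I^k\tilde x_I^k,\qquad \alpha_I^k\ge0,\qquad\sum_I\alpha_I^k=1.\tag{2}$$

We call the blocks outside $I$ *free*. If no block is ever free, this is the ordinary proximal algorithm. If $f$ is the dual function of a convex program, the free blocks correspond to constraints that are retained in the subproblem, and the others to constraints that are moved into an augmented Lagrangian. In parallel constraint distribution [FeM91], each of $p$ processors retains about a fraction $1/p$ of the constraints.

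The convergence rates in [BeT94] rest on growth conditions and are no better than those of the ordinary algorithm, although the authors suggest that a good choice of subsets may speed up convergence. This raises the question that we address: *how many iterations are saved by freeing a random fraction $1/p$ of the blocks?*

We answer it for functions whose blocks interact only through $d$ scalar linking variables (Assumption A below). Examples are separable problems with $d$ coupling constraints, and duals of two-stage programs with $d$ first-stage variables. Suppose that each iterate is within distance $D$ of some minimizer in every block. For an accuracy $\varepsilon>0$, put

$$\kappa=\frac{D^2}{c\,\varepsilon}.\tag{3}$$

The ordinary algorithm has error at most $\|x^0-x^*\|^2/(2ck)$ after $k$ iterations [Gul91], and the exact worst case is half of this [THG17]. This amounts to order $n\kappa$ iterations, a count that cannot be improved even when $d=1$. The corresponding estimate for the accelerated algorithm of [Gul92] is $O(\sqrt{n\kappa})$. For the PPM algorithm with random free sets, and with errors measured in expectation, we prove the following.

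**(a)** An initial error $e_0\ge\varepsilon$ is reduced to $\varepsilon$ once the number of iterations reaches $100\,p\,[(d+1)\kappa+\ln(e_0/\varepsilon)]$. Thus $pd$ takes the place of $n$. The term $pd\kappa$ is optimal up to an absolute constant when $1\le\kappa\le(4/3)^d/(d+1)$.

**(b)** For $\kappa\ge1$, the worst-case number of iterations needed to reduce the error from $2\varepsilon$ to $\varepsilon$ equals $p\,T(\kappa)$, up to a factor depending only on $d$, where

$$T(\kappa)=\min_{0\le j\le d}\ \kappa\,\Big(\frac{p^{\,d-j}}{\kappa}\Big)^{1/(2^{j+1}-1)}.\tag{4}$$

In particular, $T(\kappa)=\kappa^{1-1/(2^{d+1}-1)}$ for $\kappa\le p^{2-2^{-d}}$, which gives the exponents $2/3,\,6/7,\,14/15$ for $d=1,2,3$. For $\kappa\ge p^{d+1/2}$ we have $T(\kappa)=p^d$.

The reason for (a) is that the free blocks can make up for almost all the others. Only about $pd$ blocks matter too much to be replaced by a random sample, and the proximal term lets these move a little. Neither ingredient suffices alone. If the blocks in $I$ are frozen, as in block coordinate descent, order $p^{d+1}$ iterations can be needed even for $\kappa=1$. All our comparisons count exactly solved subproblems at a common value of $c$. We do not analyze the cost of solving a subproblem.

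Partial proximal terms go back to Ha [Ha90]. Later work on semidefinite proximal terms, such as [BCLN22] and [LRS26], keeps the unregularized subspace fixed. Randomized block methods for coupled problems are analyzed in [NeT18] and [QRTF15] under smoothness assumptions, with rates that depend on curvature. The advantage of redrawing the blocks at each iteration was shown for quadratic functions in [TVW17].

We borrow three ideas. The role of $d+1$ blocks under $d$ linear constraints is familiar from the theory of elementary vectors [Roc69], [TsY09], which suggests the last piece of (4). The proof of Lemma 3 follows the basis-counting arguments used in constraint sampling [Cla95], [CaG11]. The weights in Lemma 4 are those of Lewis [Lew78]; see [CoP15] for their use in sampling. We know of no earlier bound of the form (a) or (b).

In Section 2 we reduce the analysis of an iteration to a question about $n$ affine functions on $\mathbb R^d$. We prove the upper bound in (a) in Section 3. Section 4 contains (b) and the lower bounds, and Section 5 treats multiplier methods.

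## 2. A DESCENT PROPERTY

Throughout, $d\ge1$ and $p\ge2$ are integers. We write $m=d+1$, $\theta=1/p$, $a_+=\max\{a,0\}$, and $\ln_+a=\ln\max\{a,1\}$.

**Assumption A:** There are nonempty convex sets $X_1,\dots,X_n$ and $U\subset\mathbb R^d$, and functions $K_i:X_i\times U\to\mathbb R$, convex in the first argument and concave in the second, such that

$$f(x)=\sup_{u\in U}\sum_{i=1}^nK_i(x_i,u)$$

for $x\in X_1\times\dots\times X_n$, and $f(x)=\infty$ otherwise.

This covers $f(x)=g(\sum_iA_ix_i)+\sum_if_i(x_i)$, with $f_i$ convex and $g$ closed proper convex on $\mathbb R^d$. Indeed, we can take $U=\operatorname{dom}g^*$ and $K_i=f_i(x_i)+\langle u,A_ix_i\rangle-g^*(u)/n$. With $U=\mathbb R^d_+$, it covers the minimization of $\sum_if_i(x_i)$ subject to $d$ separable convex inequality constraints.

**Assumption B:** The function $f$ attains its minimum value $f^*$, we have $f(x^0)<\infty$, and the minima in (1) are attained. There is a scalar $D>0$ such that every possible iterate $x=x^k$ satisfies

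$$\max_i\|x_i-x_i^*\|\le D\quad\text{for some minimizer }x^*\text{ of }f.\tag{5}$$

For example, (5) holds if each $X_i$ has diameter at most $D$.

Let $J$ denote a random subset of $\{1,\dots,n\}$ that contains each index independently with probability $\theta$. We assume that the weights in (2) satisfy

$$E[\alpha_I^k\mid\text{iterations }0,\dots,k-1]=P(J=\{1,\dots,n\}\setminus I)\qquad\forall\,I,\ \forall\,k.\tag{6}$$

The main example is to assign each block, independently at every iteration, to one of $p$ processors chosen uniformly. Each processor frees its own blocks, and the $p$ results are averaged. Condition (6) also holds for the sequential method that uses one random free set per iteration, and for deterministic weights equal to the right-hand side of (6).

Put $e_k=Ef(x^k)-f^*$, and define the *gain*

$$\Gamma(x,J)=f(x)-\inf_y\Big\{f(y)+\frac1{2c}\sum_{i\notin J}\|y_i-x_i\|^2\Big\}\ge0 .$$

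The convexity of $f$ and (6) give

$$E[f(x^{k+1})\mid\text{iterations }0,\dots,k-1]\le f(x^k)-E_J\Gamma(x^k,J).\tag{7}$$

We call $x$ *admissible* if it satisfies (5) and its error $\Delta=f(x)-f^*$ is positive and finite. The next lemma bounds the gain using only affine functions.

**Lemma 1:** Let Assumption A hold and let $x$ be admissible. There are affine functions $\ell_1,\dots,\ell_n$ on $\mathbb R^d$, with $\sum_i\ell_i\equiv\Delta$, such that the following hold for every set $J$.

(a) If $t\in[0,1]^n$ and $\sum_it_i\ell_i\equiv\tau\Delta$ for a scalar $\tau$, then

$$\Gamma(x,J)\ge\tau\Delta-\frac{D^2}{2c}\sum_{i\notin J}t_i^2 .$$

(b) If $\eta>0$ and $s=\min\{1,2c\eta/D^2\}$, then

$$\Gamma(x,J)\ge\inf_{u\in\mathbb R^d}\Big\{\sum_{i\in J}\ell_i(u)_++s\sum_{i\notin J}(\ell_i(u)-\eta)_+\Big\}.\tag{8}$$

**Proof:** Fix $y$ with $f(y)<\infty$. Let $\psi_i$ equal $-K_i(y_i,\cdot)$ on $U$ and $\infty$ elsewhere. For proper convex functions whose domains have a common relative interior point, the conjugate of the sum is the infimal convolution of the conjugates, and the infimum is attained [Roc70, Th. 16.4]. Since $(\sum_i\psi_i)^*(0)=f(y)$, there are vectors $g_i$ with $\sum_ig_i=0$ and $\sum_i\psi_i^*(g_i)=f(y)$. The affine functions $\lambda_i^y(u)=\psi_i^*(g_i)-\langle g_i,u\rangle$ therefore satisfy

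$$K_i(y_i,u)\le\lambda_i^y(u)\quad\forall\,u\in U,\qquad\qquad\sum_i\lambda_i^y\equiv f(y).$$

Take $x^*$ as in (5), and put $\ell_i=\lambda_i^x-\lambda_i^{x^*}$.

(a) Let $y_i=(1-t_i)x_i+t_ix_i^*$. For $u\in U$, convexity gives

$$\sum_iK_i(y_i,u)\le\sum_i\big(\lambda_i^x(u)-t_i\ell_i(u)\big)=f(x)-\tau\Delta .$$

Hence $f(y)\le f(x)-\tau\Delta$. Since $\|y_i-x_i\|\le t_iD$, the claim follows.

(b) Let $\mathcal B$ be the box defined by $0\le t_i\le1$ for $i\in J$ and $0\le t_i\le s$ for $i\notin J$. The right-hand side of (8) equals

$$\inf_u\max_{t\in\mathcal B}\Big\{\sum_it_i\ell_i(u)-\eta\sum_{i\notin J}t_i\Big\}.$$

By linear programming duality, this is the maximum of the expression in braces over those $t\in\mathcal B$ for which $\sum_it_i\ell_i$ is constant. For $0\le t_i\le s$ we have $D^2t_i^2/(2c)\le\eta t_i$, so part (a) applies. **Q.E.D.**

The following standard argument turns a bound on the gain into an iteration count.

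**Lemma 2:** Let Assumption B and (6) hold. Suppose that for some $A,B>0$ we have $E_J\Gamma(x,J)\ge\min\{\Delta^2/A,\ \Delta/B\}$ for all admissible $x$. Then $e_{k+N}\le\varepsilon$ whenever

$$N\ge A/\varepsilon+B\ln_+(e_k/\varepsilon).$$

**Proof:** The minimum is at least $\Delta^2/(A+B\Delta)$, which is convex in $\Delta\ge0$. By (7) and Jensen's inequality,

$$e_{j+1}\le e_j-\frac{e_j^2}{A+Be_j}.$$

The function $V(e)=A/e-B\ln e$ is convex, with derivative $-(A+Be)/e^2$. Hence $V(e_{j+1})\ge V(e_j)+1$ as long as $e_{j+1}>0$. If $e_{k+N}>\varepsilon$, it follows that $N<V(\varepsilon)-V(e_k)\le A/\varepsilon+B\ln(e_k/\varepsilon)$. **Q.E.D.**

## 3. A BOUND INDEPENDENT OF THE NUMBER OF BLOCKS

To use (8), we must show that a random partial sum of nonnegative convex functions cannot be made small by the choice of $u$.

**Lemma 3:** Let $C\subset\mathbb R^d$ be closed and convex, and let $b_1,\dots,b_n:\mathbb R^d\to[0,\infty)$ be convex functions with

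$$\sum_i\min\{b_i(u),1\}\ge25\,mp\qquad\forall\,u\in C .$$

Then, with probability at least $1/2$, we have $\sum_{i\in J}b_i(u)>m$ for all $u\in C$.

**Proof:** Give each element of $J$ one of $3m$ colors, independently and uniformly. Let $J_l$ be the set of elements of color $l$, and put

$$C_l=\Big\{u\in C\ \Big|\ \sum_{i\in J_l}b_i(u)\le1\Big\}.$$

For a set $S$ of colors, let $u_S$ be the point of least norm in $\bigcap_{l\in S}C_l$, if this intersection is nonempty.

Suppose that $\sum_{i\in J}b_i(u)\le m$ for some $u\in C$. Then $u$ belongs to at least $2m$ of the sets $C_l$, so $u_R$ exists for some set $R$ of $2m$ colors. The convex sets $\{u\in C_l\mid\|u\|<\|u_R\|\}$, $l\in R$, have empty intersection. By Helly's theorem, so do $m=d+1$ of them, say those with $l\in S$. Hence $u_S=u_R$. With $S'=R\setminus S$, the following event therefore occurs:

$$u_S\text{ exists, and }\ \sum_{l\in S'}\sum_{i\in J_l}y_i\le m,\quad\text{where }y_i=\min\{b_i(u_S),1\}.\tag{9}$$

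Now fix disjoint sets $S,S'$ of $m$ colors each, and condition on the sets $J_l$, $l\in S$. This determines whether $u_S$ exists and, if it does, the numbers $y_i$. The indices with a color in $S$ contribute at most $m$ to $\sum_iy_i$, so the other indices contribute at least $24mp$. Each of these independently receives a color in $S'$, with probability at least $\theta/3$.

Let $Z$ be the double sum in (9). Since $1-e^{-y}\ge(1-e^{-1})y$ for $y\in[0,1]$, the conditional probability of (9) is at most

$$e^mE[e^{-Z}]\le\exp\big(m-8(1-e^{-1})m\big)\le e^{-4m}.$$

There are at most $3^{3m}$ pairs $(S,S')$, and $(27e^{-4})^m<1/2$. **Q.E.D.**

**Proposition 1:** Let Assumptions A and B and condition (6) hold. Let $\varepsilon>0$ and let $\kappa$ be given by (3). Then $e_k\le\varepsilon$ for all

$$k\ge100\,p\,\big[(d+1)\kappa+\ln_+(e_0/\varepsilon)\big].$$

**Proof:** Let $x$ be admissible, and let $\ell_i$ be as in Lemma 1. Put

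$$\eta=\frac{\Delta}{50mp},\qquad b_i=\frac{(\ell_i)_+}{\eta},\qquad C=\Big\{u\ \Big|\ \sum_i(\ell_i(u)-\eta)_+\le\frac\Delta2\Big\}.$$

For $u\in C$ we have

$$\eta\sum_i\min\{b_i(u),1\}=\sum_i\ell_i(u)_+-\sum_i(\ell_i(u)-\eta)_+\ge\frac\Delta2=25mp\,\eta .$$

By Lemma 3, with probability at least $1/2$ the expression in braces in (8) is at least $m\eta=\Delta/(50p)$ throughout $C$. Outside $C$ it is always at least

$$s\sum_i(\ell_i(u)-\eta)_+\ge\frac{s\Delta}2=\min\Big\{\frac\Delta2,\ \frac{c\Delta^2}{50mpD^2}\Big\}.$$

Consequently,

$$E_J\Gamma(x,J)\ge\frac1{100p}\min\Big\{\frac{c\Delta^2}{mD^2},\ \Delta\Big\},$$

and Lemma 2 gives the result. **Q.E.D.**

Taking $y=x^*$ in (1) shows that $e_1\le nD^2/(2c)$. At the price of one more iteration, the logarithm in Prop. 1 can therefore be replaced by $\ln_+(n\kappa)$.

## 4. RATE OF CONVERGENCE

We now determine the dependence on $\kappa$ and $p$ for fixed $d$. For $\Lambda\ge1$, define

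$$H_j=\min\{\Lambda^{2^j},p\}\quad(j=0,\dots,d),\qquad\Pi=H_1H_2\cdots H_d .$$

The $H_j$ are nondecreasing in $j$ and at least 1. Moreover,

$$H_j\le\Lambda H_0\cdots H_{j-1},\quad\text{with equality if }H_j<p.\tag{10}$$

The indices $j$ with $\Lambda^{2^j}\le p$ form an initial segment, so

$$\Lambda\Pi=\min_{0\le j\le d}p^{\,d-j}\Lambda^{2^{j+1}-1}.$$

For $\kappa\ge1$, the equation $\Lambda\Pi=\kappa$ thus has the unique solution $\Lambda=\max_j(\kappa/p^{d-j})^{1/(2^{j+1}-1)}\ge1$. From now on $\Lambda$ denotes this solution. By (4),

$$T(\kappa)=\kappa/\Lambda=\Pi.\tag{11}$$

We first show that a sum of vectors in $\mathbb R^m$ has many short representations, however many vectors there are. For a probability vector $\nu$, we write $\nu^r$ for the product measure on $r$-tuples of indices.

**Lemma 4:** Let $v_1,\dots,v_n$ be nonzero vectors in $\mathbb R^m$ with sum $\bar v\ne0$, and let $M=16m^2$. There are a positive probability vector $\nu$ and an integer $r\in\{1,\dots,m\}$ with the following property. The tuples $(i_0,\dots,i_{r-1})$ of distinct indices for which

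$$\bar v=\sum_{l=0}^{r-1}\gamma_l\frac{v_{i_l}}{\nu_{i_l}}\quad\text{for some }\gamma_0,\dots,\gamma_{r-1}\in[0,2]\tag{12}$$

form a set of $\nu^r$-measure at least $2^{-M-1}$.

**Proof:** We work in the span of the $v_i$, whose dimension is $q\le m$. After a linear change of variables, which does not affect (12), we may assume that

$$\sum_i\frac{v_iv_i^{\mathsf T}}{\|v_i\|}=\mathrm{Id}.$$

This is the normalization of [Lew78]. To obtain it, minimize $\sum_i\|Lv_i\|$ over the matrices $L$ with $\det L=1$. The minimum is attained because the objective is a norm in $L$. The optimality condition says that the displayed sum for the vectors $Lv_i$ is a multiple of the identity, and we then rescale.

Taking traces gives $\sum_i\|v_i\|=q$. Put $\nu_i=\|v_i\|/q$ and $a_i=v_i/\|v_i\|$, so that $v_i/\nu_i=qa_i$. Draw $M$ indices $j_1,\dots,j_M$ independently from $\nu$, and set

$$\hat v=\frac qM\sum_sa_{j_s},\qquad\hat A=\frac qM\sum_sa_{j_s}a_{j_s}^{\mathsf T}.$$

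These have means $\bar v$ and $\mathrm{Id}$. Their mean squared deviations, in the Euclidean and Frobenius norms, are at most $q^2/M\le1/16$. With probability at least $1/2$, both deviations are at most $1/2$. In that case $h=\hat A^{-1}(\bar v-\hat v)$ satisfies $\|h\|\le1$, and

$$\bar v=\hat v+\hat Ah=\sum_s\frac{1+\langle a_{j_s},h\rangle}M\,\frac{v_{j_s}}{\nu_{j_s}}.$$

The coefficients are nonnegative and have sum at most 2.

Consider the linear program of minimizing the sum of the coefficients over all such nonnegative representations. A basic optimal solution uses linearly independent vectors. So some nonempty set of at most $m$ of the $M$ positions carries distinct indices that satisfy (12). There are fewer than $2^M$ sets of positions, and one of them must have this property with probability at least $2^{-M-1}$. Let $r$ be its size. **Q.E.D.**

**Proposition 2:** Let Assumptions A and B and condition (6) hold, and let $\kappa=D^2/(c\varepsilon)\ge1$. There is a constant $C_d$, depending only on $d$, such that:

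(a) If $e_k\le2\varepsilon$, then $e_{k+N}\le\varepsilon$ for all $N\ge C_d\,p\,T(\kappa)$.

(b) If $\kappa\le p^{d+1/2}$, then $e_k\le\varepsilon$ for all $k\ge C_d\,p\,[\,T(\kappa)+\ln_+(ce_0/D^2)\,]$.

**Proof:** (a) We write $a\gtrsim b$ if $a$ is at least $b$ times a positive constant that depends only on $d$. Let $x$ be admissible and put $\delta=c\Delta/D^2$. By Lemma 2 and (11), it suffices to show that

$$E_J\Gamma(x,J)\gtrsim\theta\Delta\min\{\Lambda\delta,\ 1/\Pi\}.\tag{13}$$

We regard the functions $\ell_i$ of Lemma 1 as vectors in the $m$-dimensional space of affine functions. We discard those that vanish identically, setting $t_i=0$ for them, and apply Lemma 4 to the rest. Here $\bar v$ is the constant function $\Delta$.

*Step 1: Selecting a family of tuples.* Property (12) does not depend on the order of the tuple. Hence at least a fraction $1/r!$ of the measure in Lemma 4 is carried by tuples with $\nu_{i_0}\le\dots\le\nu_{i_{r-1}}$. Define the *type* of such a tuple to be the smallest $l$ with $\nu_{i_l}>\theta H_l$, or $r$ if there is none. Fix a type $j$ that carries at least a fraction $1/(r+1)$ of their measure.

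Under a uniformly random coloring of the indices with colors $0,\dots,r-1$, a given tuple of distinct indices has $i_l$ colored $l$ for every $l$ with probability $r^{-r}$. Fix a coloring that keeps at least this fraction of the measure.

We obtain disjoint index sets $G_0,\dots,G_{r-1}$, and a set $\mathcal E\subset G_0\times\dots\times G_{r-1}$ of tuples satisfying (12), such that

$$\nu^r(\mathcal E)\ge\beta:=\frac{2^{-M-1}}{(m+1)!\,m^m}$$

and

$$\nu_i\le\theta H_l\quad(i\in G_l,\ l<j),\qquad\qquad\nu_i>\theta H_j\quad(i\in G_l,\ l\ge j).\tag{14}$$

In particular, $\mu_l:=\nu(G_l)\in[\beta,1]$. We will use the blocks in $G_0,\dots,G_{j-1}$ only when they are free, and pay the proximal term for the others.

*Step 2: Constructing a step.* Let $\mathcal E_J$ consist of the tuples in $\mathcal E$ whose first $j$ entries belong to $J$. Put

$$W=\nu^r(\mathcal E_J),\qquad Y_l=\nu(G_l\cap J)\quad(l<j),\qquad Y=\prod_{l<j}Y_l,$$

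where an empty product equals 1. Then $W\le Y$. Multiply (12) by the $\nu^r$-measure of the tuple, and sum over $\mathcal E_J$. This gives $\sum_iz_i\ell_i\equiv W\Delta$, where

$$0\le z_i\le2Y/Y_l\quad(i\in G_l\cap J,\ l<j),\qquad\qquad0\le z_i\le2Y\quad(i\in G_l,\ l\ge j),$$

and all other $z_i$ are zero.

Suppose that $Y>0$ and $W\ge\beta Y/2$, and let

$$0\le\tau\le\frac\beta4\min\{1,Y_0,\dots,Y_{j-1}\}.\tag{15}$$

Then $t=\tau z/W$ belongs to $[0,1]^n$. If $j=r$, then $t$ vanishes outside $J$. If $j<r$, then by (14) at most $p/H_j$ of the $t_i$ with $i\notin J$ are nonzero, and each is at most $4\tau/\beta$. Lemma 1(a) gives

$$\Gamma(x,J)\ge\tau\Delta\quad\text{if }j=r,\qquad\qquad\Gamma(x,J)\ge\tau\Delta\Big(1-\frac{8\tau}{\beta^2\theta\delta H_j}\Big)\quad\text{if }j<r.\tag{16}$$

*Step 3: Changing the measure.* The $Y_l$ are independent, with means $\theta\mu_l$. Let $Q$ be the probability law with density $Y/EY$ with respect to the law of $J$. Since $EW=\theta^j\nu^r(\mathcal E)$ and $EY\le\theta^j$, we have $E_Q[W/Y]\ge\beta$. Since also $W/Y\le1$, it follows that

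$$Q(W\ge\beta Y/2)\ge\beta/2 .$$

By independence, $E_Q[\varphi(Y_l)]=E[Y_l\varphi(Y_l)]/(\theta\mu_l)$ for any function $\varphi$. Put $\xi=\beta/(8m)$. Then $Q(Y_l<\xi\theta\mu_l)\le\xi$. Also, by (14),

$$E_QY_l=\frac{EY_l^2}{\theta\mu_l}\le\theta\mu_l+\max_{i\in G_l}\nu_i\le2\theta H_l,$$

so $Q(Y_l>2\theta H_l/\xi)\le\xi$. Hence the event

$$\Omega=\big\{W\ge\beta Y/2,\ \text{ and }\ \xi\beta\theta\le Y_l\le2\theta H_l/\xi\ \text{ for all }l<j\big\}$$

satisfies $Q(\Omega)\ge\beta/2-2j\xi\ge\beta/4$. Because the gain is nonnegative,

$$E_J\Gamma(x,J)\ge E_Q\Big[\mathbf 1_\Omega\,\Gamma(x,J)\prod_{l<j}\frac{\theta\mu_l}{Y_l}\Big].\tag{17}$$

On $\Omega$, each factor of the product satisfies $\theta\mu_l/Y_l\gtrsim1/H_l$.

*Step 4: Choosing the step length.* Suppose first that $j=r$. On $\Omega$, let $l^*$ be an index that minimizes $Y_l$, and take $\tau=\beta Y_{l^*}/4$. The factor $Y_{l^*}$ cancels in (17), so the integrand on $\Omega$ is

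$$\gtrsim\ \theta\Delta\prod_{l<r,\ l\ne l^*}H_l^{-1}\ \ge\ \theta\Delta/\Pi .$$

This gives (13).

Suppose next that $j<r$. Take $\tau=(\xi\beta^2/16)\,\theta\min\{1,\delta H_j\}$. On $\Omega$ this satisfies (15), and (16) gives $\Gamma(x,J)\ge\tau\Delta/2$. By (17),

$$E_J\Gamma(x,J)\gtrsim\theta\Delta\,\frac{\min\{1,\delta H_j\}}{H_0\cdots H_{j-1}} .$$

The set $G_j$ is nonempty, so (14) implies $H_j<p$. By (10), $H_j=\Lambda H_0\cdots H_{j-1}$. Also $H_0\cdots H_{j-1}\le\Pi$, because $j\le d$. This again gives (13).

(b) For $\kappa\le p^{d+1/2}$, the term $j=1$ in (4) does not exceed the term $j=0$. The minimum is therefore attained by a term in which $\kappa$ has exponent at least $2/3$. Hence $T(2^{-s}\kappa)\le2^{-2s/3}T(\kappa)$ for $s\ge0$.

Choose the integer $S\ge0$ with $1\le2^{-S}\kappa<2$. By Prop. 1, the error is at most $2^S\varepsilon$ once $k\ge100p[2m+\ln_+(2ce_0/D^2)]$. Now apply part (a) $S$ times and sum the resulting geometric series. The claim follows after enlarging $C_d$. **Q.E.D.**

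The constant $C_d$ given by this proof grows rapidly with $d$, so Prop. 1 is the more useful bound when $d$ is large. We show next that both bounds are attained, in the ranges stated in Section 1, by linear programs.

**Proposition 3:** Let $c,D>0$ and $\kappa=D^2/(c\varepsilon)\ge1$, and let $N$ be either of the numbers

$$\text{(a)}\quad2^{-d-5}\,p\,T(\kappa),\qquad\qquad\text{(b)}\quad\frac p{76}\min\big\{(d+1)\kappa,\ (4/3)^d\big\}.$$

There are a polyhedral function $f$ of at most $(d+1)p$ scalar variables and a starting point with $e_0=2\varepsilon$, satisfying Assumptions A and B, such that $e_k>\varepsilon$ for all $k<N$. This holds for all weights satisfying (6) and all choices of minimizers in (1).

**Proof:** Partition the indices into classes $G_0,\dots,G_d$, with sizes $n_0,\dots,n_d$ to be chosen. The domain of $f$ consists of those $x\in[0,D]^n$ for which all $d+1$ classes have the same average. Write this average as $D\,y(x)$, and let

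$$f(x)=2\varepsilon\,y(x),\qquad x^0=(D,\dots,D).$$

Assumption A holds with $X_i=[0,D]$, $U=\mathbb R^d$, and

$$K_i=\frac{(2\varepsilon-u_1-\dots-u_d)\,x_i}{Dn_0}\quad(i\in G_0),\qquad K_i=\frac{u_jx_i}{Dn_j}\quad(i\in G_j,\ j\ge1).$$

Assumption B holds with $x^*=0$.

Consider a partial proximal step from a point $x$ of the domain to $\tilde x$, with free set $J$. Put $\sigma=y(x)-y(\tilde x)$ and $s_i=(x_i-\tilde x_i)/D\le1$. The class averages, and a comparison of the objective in (1) at $\tilde x$ and at $x$, give

$$\sum_{i\in G_j}s_i=n_j\sigma\quad\forall\,j,\qquad\qquad\sum_{i\notin J}s_i^2\le\frac{4\sigma}\kappa .$$

In particular, $\sigma\ge0$. Let $R$ be the total size of the classes that do not meet $J$. The Cauchy–Schwarz inequality gives $R\sigma^2\le4\sigma/\kappa$, so

$$\sigma\le\frac4{\kappa R}\qquad\text{if }R>0.\tag{18}$$

With $F=|G_0\cap J|$, the same inequality gives

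$$n_0\sigma\le F+\sqrt{4n_0\sigma/\kappa}\le F+\frac{n_0\sigma}2+\frac2\kappa .$$

If $R=0$, then $F\ge1\ge1/\kappa$, and therefore

$$\sigma\le\frac{6F}{n_0}\qquad\text{if }R=0.\tag{19}$$

These bounds depend only on $J$. Let $\bar\sigma$ be the expectation of the bound that applies. Since $y$ is linear, (6) gives $Ey(x^k)\ge1-k\bar\sigma$. Hence $e_k>\varepsilon$ for all $k<1/(2\bar\sigma)$. It remains to choose the class sizes. We will use that $E[F/n_0]=1/p$ and that the sets $G_j\cap J$ are independent.

(a) Let $n_j=\lceil p/H_j\rceil$. Class $j$ meets $J$ with probability at most $\theta n_j\le2/H_j$. Split the event $R>0$ according to the first class that does not meet $J$. By (10) and (11),

$$\bar\sigma\le\sum_{j=0}^d\frac{4H_j}{\kappa p}\prod_{l<j}\frac2{H_l}+\frac6p\prod_{l=1}^d\frac2{H_l}\le\frac{8\cdot2^d\Lambda}{\kappa p}+\frac{6\cdot2^d}{p\,\Pi}\le\frac{2^{d+4}}{p\,T(\kappa)} .$$

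(b) Let $n_j=p$ for all $j$. The number $S$ of classes that do not meet $J$ is binomial, with $m$ trials and success probability $q=(1-1/p)^p\ge1/4$. Hence

$$E\big[S^{-1};\,S\ge1\big]\le2E\Big[\frac1{S+1}\Big]\le\frac2{(m+1)q}\le\frac8m .$$

Since $R=pS$, we obtain

$$\bar\sigma\le\frac{32}{pm\kappa}+\frac6p\Big(\frac34\Big)^d\le\frac{38}{p\min\{m\kappa,(4/3)^d\}} .$$

**Q.E.D.**

The same example shows what is lost if any one feature of our setting is removed. Each count below refers to reducing the error from $2\varepsilon$ to $\varepsilon$.

1. *No free blocks.* The ordinary proximal algorithm has $R=n$ in (18), so it needs at least $n\kappa/8$ iterations, even for $d=1$.

2. *A fixed partition.* Suppose that the free sets are the $p$ equal parts of a fixed partition. Let $d=1$, take two of the parts as the classes, and let $X_i=\{0\}$ for the remaining variables. Then $R\ge n/p$ always, so at least $n\kappa/(8p)$ iterations are needed, whatever the weights.

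3. *Frozen blocks in place of the proximal term.* Let all $n_j=1$. No progress is possible unless all $d+1$ variables are free, so at least $p^{d+1}/2$ iterations are needed.

4. *No restriction on the coupling.* Let $d=n-1$ and all $n_j=1$. The calculation in (b) gives $\bar\sigma\le16/(n\kappa)+6\cdot2^{-n}$. Thus order $n\kappa$ iterations are needed whenever $n\kappa\le2^n$.

## 5. RELATION TO MULTIPLIER METHODS

Consider the convex program

$$\begin{aligned}&\text{minimize}&&\sum_{i=1}^ng_i(u,v_i)\\&\text{subject to}&&h_i(u,v_i)\le0,\quad v_i\in V_i\quad(i=1,\dots,n),\qquad u\in U.\end{aligned}\tag{20}$$

Here $U\subset\mathbb R^d$ and the $V_i$ are nonempty compact convex sets. The $g_i$ and the components of the vector functions $h_i$ are real-valued convex functions. The local variables $v_i$ and the constraint groups $h_i$ may have any dimension. A two-stage stochastic program with $n$ scenarios is a typical case. We assume that each constraint group can be satisfied strictly at a bounded extra cost.

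**Assumption C:** There are scalars $\rho,G>0$ such that, for every $i$ and every $u\in U$, some $\bar v\in V_i$ satisfies

$$h_i(u,\bar v)\le-\rho\ \text{ in each component},\qquad g_i(u,\bar v)\le\min_{v\in V_i}g_i(u,v)+G .$$

Associate a multiplier block $x_i\ge0$ with $h_i$. The negative of the dual function is a function $f$ satisfying Assumption A, with

$$K_i(x_i,u)=-\min_{v\in V_i}\{g_i(u,v)+\langle x_i,h_i(u,v)\rangle\}.$$

Assumption C implies Slater's condition, so $-f^*$ is the optimal value of (20). As shown in [BeT94, Sec. 5], step (1) can then be carried out by minimizing

$$\sum_{i=1}^ng_i(u,v_i)+\frac1{2c}\sum_{i\in I}\big\|\big(x_i^k+c\,h_i(u,v_i)\big)_+\big\|^2\tag{21}$$

over $u\in U$ and $v_i\in V_i$, subject to the retained constraints $h_i(u,v_i)\le0$, $i\notin I$. The new multiplier blocks are $(x_i^k+ch_i)_+$ for $i\in I$, and the Kuhn–Tucker multipliers of the subproblem for $i\notin I$.

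**Proposition 4:** Let Assumption C hold. Starting from $x^0=0$, assign the constraint groups independently and uniformly to $p$ processors at every iteration. Let each processor solve (21), retaining its own groups, and average the resulting multiplier vectors. If

$$k\ge100\,p\,\Big[\frac{4(d+1)G^2}{\rho^2c\,\varepsilon}+\ln_+\frac{nG}\varepsilon\Big],$$

then the expected dual value $-Ef(x^k)$ is within $\varepsilon$ of the optimal value of (20). Moreover, the primal solution computed by any processor at such an iteration satisfies

$$E\sum_{i=1}^n\|h_i(u,v_i)_+\|^2\le2\varepsilon/c .$$

The bounds of Prop. 2 also hold, with $D=2G/\rho$.

**Proof:** Assumption C gives

$$K_i(y_i,u)\ge K_i(0,u)+\rho\|y_i\|-G\qquad\forall\,y_i\ge0,\ \forall\,u\in U.\tag{22}$$

Hence $f(y)\ge f(0)+\sum_i(\rho\|y_i\|-G)$. It follows that $f$ has compact level sets, that all the required minima are attained, and that $e_0\le nG$.

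Suppose that $y\ge0$ and $\|y_i\|>G/\rho$. By (22) and convexity, replacing $y_i$ with $(1-t)y_i$, where $0<t\le1$, lowers $f$ by at least $t(\rho\|y_i\|-G)>0$. If $\|x_i^k\|\le G/\rho$ and $t$ is small, this replacement also lowers $\|y_i-x_i^k\|$. Such a $y$ therefore minimizes neither $f$ nor the objective in (1).

By induction, every block of every iterate has norm at most $G/\rho$, and the same is true of every minimizer of $f$. So Assumption B holds with $D=2G/\rho$, and Props. 1 and 2 apply.

Finally, the retained constraints are satisfied, while for $i\in I$ the multiplier update gives $c\|h_i(u,v_i)_+\|\le\|(\tilde x_I^k)_i-x_i^k\|$. Comparing the objective in (1) at $\tilde x_I^k$ and at $x^k$ shows that

$$\sum_{i\in I}\|(\tilde x_I^k)_i-x_i^k\|^2\le2c\,(f(x^k)-f^*).$$

Taking expectations gives the bound on the constraint violation. **Q.E.D.**
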